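# Condition-free complexity of implicit trust-region methods for relatively convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit trust-region method of Baker, Absil and Gallivan replaces the trust-region ball by the set of steps that pass the ratio test. We determine the convex $C^2$ functions on $\mathbb R^n$ for which this method, with the Newton model and exact subproblem solutions, has a uniform linear rate that survives the addition of any strictly convex quadratic. They are the relatively convex functions, whose curvature on each segment is at most a constant $\Lambda$ times its mean. We then give a randomized implementation for strictly convex members of the class, with $\Lambda$ known. After a start-up phase, it halves a bound on the optimality gap using $O(1)$ matrix factorizations and, on average, $O(n)$ explicit steps along lines. The constants depend only on $\Lambda$ and the acceptance threshold. Consequently, in real arithmetic with roots and Gaussian samples, a convex polynomial of fixed degree $d\ge4$ that is bounded below can be minimized to accuracy $\varepsilon$, with probability $9/10$, in $O(n^{d+0.2}(\log^2 2n+L\log L))$ operations. Here $L=\log_2(4+nG/\varepsilon)$ and $G$ is the initial gap. The bound has no other dependence on the coefficients, of which there are $\Theta(n^d)$.

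*Keywords:* trust-region methods, Newton's method, affine invariance, convex polynomials, $\ell_p$ regression

## 1. Introduction

Newton's method does not depend on a choice of coordinates, but the usual ways of making it globally convergent do. A trust-region ball requires a norm, and the resulting complexity bounds contain constants that measure how well this norm suits the objective.

Baker et al. (2008) proposed a trust region that requires no norm. Their *implicit* trust region consists of the steps whose actual decrease is at least a fixed fraction of the predicted decrease. They proved global and superlinear local convergence on Riemannian manifolds. They also gave an efficient implementation for the Rayleigh quotient, whose implicit region is an ellipsoid, and asked which other problems suit the method. This leaves two questions. When is the implicit region provably better than a ball? Can the advantage be obtained at an acceptable cost?

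We answer both questions for convex functions on $\mathbb R^n$. The relevant condition is

$$
h^T\nabla^2f(x)h\le\Lambda\,h^T\big(\nabla f(x+h)-\nabla f(x)\big)\qquad\text{for all }x,h. \tag{1.1}
$$

Under (1.1), the exact implicit method converges linearly at a rate independent of dimension and conditioning. The condition is also necessary if the rate is to persist when convex quadratics are added to $f$ (Theorem 3.1). Every convex polynomial satisfies (1.1) with $\Lambda$ depending only on its degree. In contrast, on a convex quartic the Euclidean trust-region method can need $n/2$ iterations to halve the gap, whatever its radii.

The exact implicit subproblem may be as difficult as the original problem, so the second question is the main one. We show that the effect of an exact iteration can be reproduced by $O(n)$ steps along random lines, each given by a formula and each lying in the implicit trust region. The directions are Gaussian. As the level sets change shape, their covariance is repaired with a bounded number of Hessians taken at random points. For strictly convex $f$ and fixed $\Lambda$, the run after start-up needs $O(L)$ factorizations, $O(L\log L)$ Hessians and $O(nL)$ directional derivatives, with probability $19/20$ (Theorem 3.2). Here

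$$
L=\log_2\Big(4+\frac{n\,(f(x_0)-\min f)}{\varepsilon}\Big). \tag{1.2}
$$

The directions can be drawn in advance, so $n$ steps amount to one change of variables followed by one pass over the coordinates. Up to logarithmic factors, minimizing a convex polynomial of fixed degree $d$ therefore costs no more real operations than the matrix products that carry out a linear change of its variables. For $d\ge4$ this is $O(n^{d+0.2})$ (Theorem 4.1).

Condition (1.1) is equivalent, up to the constant, to the *relative convexity* of Gower et al. (2019), which grew out of the Hessian stability of Karimireddy et al. (2018). The linear rates in those papers also need an upper bound on the growth of the Hessian, which fails already for $x^4$. No such bound is assumed here. Ahmadi et al. (2024, Lemma 5) proved that convex polynomials are relatively convex.

Nesterov (2021) raised the question of minimizing a general convex polynomial efficiently. Bullins (2018) treated structured quartics, and Nesterov (2022) obtained linear rates for quartics in terms of a condition number. Slot et al. (2025) gave the first polynomial-time algorithm, by bounding the norm of a minimizer and applying the ellipsoid method. Even with a faster cutting-plane method (Lee et al., 2015), that approach uses on the order of $n$ gradients, hence $n^{d+1}$ operations, times a factor that grows with the bit length of the coefficients. Our bound lowers the exponent and replaces that factor by logarithms of $n$ and of the required gap reduction. Their result covers bit complexity, polyhedral constraints and unbounded degree, and ours does not.

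Several ingredients have precedents. Random line searches with a learned covariance were studied by Leventhal and Lewis (2011) and Stich et al. (2016). Khan et al. (2017) add sampled Hessians to an inverse covariance. Our normalization of the covariance is modelled on the $\ell$-position of Figiel and Tomczak-Jaegermann (1979), and Lemma 3.2 is an engulfing property of the kind used for Monge–Ampère sections (Gutiérrez and Huang, 2000). The main new step is Lemma 3.3, which shows that a dimension-independent number of Hessian updates suffices.

Section 2 describes the method and Section 3 analyses it. Section 4 applies it to convex polynomials and to $\ell_p$ regression.

## 2. An Implicit Trust-Region Method with Sampled Curvature

We work on $\mathbb R^n$ with the retraction $x+\eta$. Let $f$ be convex and $C^2$, and fix $\rho'\in(0,1)$. The actual decrease and the decrease predicted by the Newton model are

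$$
\operatorname{ared}_x(\eta)=f(x)-f(x+\eta),\qquad
\operatorname{pred}_x(\eta)=-\nabla f(x)^T\eta-\tfrac12\eta^T\nabla^2f(x)\eta .
$$

The implicit trust region, restricted to steps that do not increase the model, is

$$
\mathcal T_x=\{\eta:\operatorname{ared}_x(\eta)\ge\rho'\operatorname{pred}_x(\eta)\ge0\}.
$$

An *exact step* is a maximizer of $\operatorname{pred}_x$ over $\mathcal T_x$; see Baker et al. (2008, equation (2.6)). We write $x_*$ for a minimizer of $f$, when one exists, and $f_*=f(x_*)$.

**Definition 2.1 (Relative Convexity).** For $\Lambda\ge1$, the class $\mathcal C_\Lambda$ consists of the convex $C^2$ functions that satisfy (1.1).

Let $w(t)=h^T\nabla^2f(x+th)h$ be the curvature along a line. Applying (1.1) from a point of an interval towards each of its ends, and adding, gives

$$
\max_I w\le\frac{\Lambda}{|I|}\int_I w\qquad\text{for every compact interval }I\text{ of positive length}. \tag{2.1}
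$$

Conversely, (2.1) on all lines implies (1.1). The class contains the convex quadratics and is closed under sums, positive multiples and affine substitutions.

Along any line, (2.1) yields an explicit point of the trust region. Let $f\in\mathcal C_\Lambda$ be strictly convex. For a point $y$ and a direction $\xi\ne0$, define the *line step* $\eta$ by

$$
\begin{gathered}
s=\xi^T\nabla f(y),\qquad \beta=\tfrac\Lambda2\,\xi^T\big(\nabla f(y+\xi)-\nabla f(y-\xi)\big),\\
\tau=\min\{1,(1-\rho')|s|/\beta\},\qquad \eta=-\operatorname{sign}(s)\,\tau\,\xi .
\end{gathered}\tag{2.2}
$$

It requires three directional derivatives.

**Lemma 2.1.** The line step belongs to $\mathcal T_y$, and $\operatorname{ared}_y(\eta)\ge\tau|s|/2$.

*Proof.* By (2.1), the second derivative of $t\mapsto f(y+t\xi)$ lies in $[0,\beta]$ for $|t|\le1$. Both decreases therefore lie between $\tau|s|-\beta\tau^2/2$ and $\tau|s|$. The lower bound is at least $\frac{1+\rho'}2\tau|s|$, and $\frac{1+\rho'}2\ge\rho'$. □

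The method maintains a scale $\delta>0$ and a positive definite covariance $\Sigma$. Its parameters $\alpha,a,J,N_0,\theta,K_0$ depend only on $\Lambda$ and $\rho'$, and are fixed in Section 3. The first procedure enlarges the covariance and then cuts it back where curvature is detected.

**Algorithm 2.1 (Covariance update).**
**Input:** point $x$, scale $\delta$, covariance $\Sigma$, number of trials $N$.

1. Set $\Sigma\leftarrow\alpha\Sigma$.
2. Perform the following trial $N$ times, stopping early after $J$ updates.
   - Draw $\xi\sim\mathcal N(0,\Sigma)$ and set $H=\nabla^2f(x+\xi)$.
   - If $f(x+\xi)+f(x-\xi)-2f(x)\le a\delta$ and $\operatorname{trace}(\Sigma H)\ge\delta/a$, update $\Sigma^{-1}\leftarrow\Sigma^{-1}+(2an/\delta)H$.
3. Return $\Sigma$.

We say that a point $y$ *passes the test* if

$$
n\,\nabla f(y)^T\Sigma\,\nabla f(y)\le\theta^2\delta^2. \tag{2.3}
$$

**Algorithm 2.2 (Implicit trust-region method with sampled curvature).**
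**Input:** point $x_0$, accuracy $\varepsilon>0$, initial covariance $\Sigma$.

1. Set $x=x_0$ and $\delta=\varepsilon$.
2. *Find a bound on the gap.* While $x$ fails the test, set $\delta\leftarrow2\delta$ and apply Algorithm 2.1.
3. *Reduce the bound.* While $\delta>\varepsilon$:
   - Set $y=x$.
   - Perform a *sweep*: draw $j$ uniformly from $\{0,\dots,K_0n-1\}$, and move $y$ by $j$ successive line steps along independent directions $\xi\sim\mathcal N(0,\Sigma)$.
   - Repeat the sweep, from the current $y$, until $y$ passes the test.
   - Set $x\leftarrow y$ and $\delta\leftarrow\delta/2$, and apply Algorithm 2.1.
4. Return $x$.

The $k$th call of Algorithm 2.1 uses $N=\lceil N_0\log(k+1)\rceil$ trials. Section 3.5 constructs the initial covariance. By Lemma 2.1, every step lies in the implicit trust region at the point from which it is taken, and no step is rejected.

## 3. Convergence Analysis

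We first treat exact steps. We then attach a norm to each point and scale, show that Algorithm 2.1 keeps the covariance matched to this norm, and deduce the complexity of Algorithm 2.2.

### 3.1 Exact Steps

**Theorem 3.1 (Characterization).** Let $f$ be convex and $C^2$.

(a) If $f\in\mathcal C_\Lambda$ has a minimizer, then every exact step $\eta$ at $x$ satisfies

$$
f(x+\eta)-f_*\le\Big(1-\frac{\rho'(1-\rho'^2)}{2\Lambda}\Big)(f(x)-f_*).
$$

For any $f\in\mathcal C_\Lambda$, the same rate holds for $f+Q$, for every strictly convex quadratic $Q$.

(b) Conversely, let $c\in(0,1]$. Suppose that, for every strictly convex quadratic $Q$ and every $x$, some step in the implicit trust region of $f+Q$ at $x$ removes at least the fraction $c$ of its optimality gap. Then $f\in\mathcal C_{16/c}$.

*Proof.* (a) Let $h=x_*-x$ and $s=-\nabla f(x)^Th$. Then $s=\int_0^1w$, and $s\ge f(x)-f_*$ by convexity. By (2.1), $w\le\Lambda s$ on $[0,1]$. For $t=(1-\rho')/\Lambda$, both decreases at $th$ lie in $[\frac{1+\rho'}2ts,\ ts]$. Hence $th\in\mathcal T_x$, and

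$$
\operatorname{ared}_x(\eta)\ge\rho'\operatorname{pred}_x(\eta)\ge\rho'\operatorname{pred}_x(th)\ge\frac{\rho'(1-\rho'^2)}{2\Lambda}\,s.
$$

The function $f+Q$ belongs to $\mathcal C_\Lambda$ and has a minimizer, so the argument applies to it too.

(b) After an affine change of variables, it suffices to prove (1.1) for $x=0$ and $h=e_1$. Put $s=e_1^T(\nabla f(e_1)-\nabla f(0))\ge0$ and take $\mu>s$. Let $Q$ have Hessian $\operatorname{diag}(\mu,\lambda,\dots,\lambda)$ with $\lambda>0$, and choose its linear term so that $e_1$ minimizes $F=f+Q$. The gap of $F$ at $0$ is at least $\mu/2$. The gradient

$$
g=\nabla F(0)=\nabla f(0)-\nabla f(e_1)-\mu e_1
$$

does not depend on $\lambda$, and its first entry is $-(s+\mu)$.

Let $H=\nabla^2F(0)$. A step with nonnegative predicted decrease satisfies $\eta^TH\eta\le-2g^T\eta$. The Cauchy–Schwarz inequality then gives $-g^T\eta\le2g^TH^{-1}g$. By convexity, the actual decrease is at most $-g^T\eta$. Thus $c\mu/2\le2g^TH^{-1}g$. Letting $\lambda\to\infty$ yields

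$$
\frac{c\mu}2\le\frac{2(s+\mu)^2}{e_1^T\nabla^2f(0)e_1+\mu}\le\frac{8\mu^2}{e_1^T\nabla^2f(0)e_1+\mu}.
$$

Hence $e_1^T\nabla^2f(0)e_1\le16\mu/c$. Now let $\mu\downarrow s$. □

**Remark 3.1.** No choice of radii gives the Euclidean trust-region method such a rate. Consider the chain function (cf. Arjevani et al., 2019; Nesterov, 2021)

$$
f(x)=\tfrac14\sum_{i=1}^n(x_i-x_{i+1})^4-x_1,\qquad x_{n+1}=0,
$$

which lies in $\mathcal C_4$ by Section 4.2. With $u_i=x_i-x_{i+1}$ it equals $\sum_i(u_i^4/4-u_i)$. So $f_*=-3n/4$, while $f\ge-3k/4$ on $E_k=\operatorname{span}(e_1,\dots,e_k)$.

At a point of $E_k$, the gradient and the range of the Hessian lie in $E_{k+1}$. So does the least-norm minimizer of the model over any Euclidean ball centred at that point. Starting at $0$, at least $n/2$ iterations are needed to halve the gap. The same argument applies to unpreconditioned truncated conjugate gradients with either kind of trust region. This is why Algorithm 2.2 uses a different inner iteration.

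### 3.2 Local Norms

For the rest of Section 3, $f\in\mathcal C_\Lambda$ is strictly convex. The letters $c$ and $C$ denote positive constants that depend only on $\Lambda$ and $\rho'$ and may change between occurrences. The same convention applies to $O(\cdot)$. Put $q=\Lambda+1$ and

$$
D_x(h)=f(x+h)-f(x)-\nabla f(x)^Th,\qquad S_x(h)=D_x(h)+D_x(-h).
$$

**Lemma 3.1.** For all $x$ and $h$, with $w(t)=h^T\nabla^2f(x+th)h$:

(a) $\int_Iw\le(|I|/|I'|)^\Lambda\int_{I'}w$ for intervals $I'\subset I$ of finite positive length;

(b) $S_x(th)\le t^qS_x(h)$ for $t\ge1$, and $S_x(th)\le\Lambda t^2S_x(h)$ for $0\le t\le1$;

(c) $h^T\nabla^2f(x)h\le\Lambda S_x(h)$;

(d) the quantities $D_x(h)$, $S_x(h)$, $S_{x+h}(h)$ and $\int_{-1}^1w$ agree within a factor $C$.

*Proof.* (a) For $W(t)=\int_{t_0}^{t_0+t}w$, inequality (2.1) gives $tW'(t)\le\Lambda W(t)$. So $W(t)/t^\Lambda$ is nonincreasing. Use this to extend $I'$ to the right end of $I$, and then use its mirror image to extend to the left end.

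(b) With $V(s)=\int_{-s}^sw$ we have $S_x(th)=t\int_0^1V(ts)\,ds$. For $t\ge1$, part (a) gives $V(ts)\le t^\Lambda V(s)$. For $t\le1$, inequality (2.1) gives $V(ts)\le\Lambda tV(s)$.

(c) Integrate the inequality $V(s)\ge2s\,w(0)/\Lambda$ over $[0,1]$.

(d) Each quantity is the integral of $w$ against a weight with values in $[0,1]$. The weight is supported in $[-1,2]$ and is at least $1/2$ on an interval of length $1/2$. By (a), each quantity lies between $\frac12 6^{-\Lambda}\int_{-1}^2w$ and $\int_{-1}^2w$. □

The function $S_x$ is even and convex, and it vanishes only at $0$. For $\delta>0$, the set $\{h:S_x(h)\le\delta\}$ is therefore the unit ball of a norm, which we denote by $\|\cdot\|_{x,\delta}$. Convexity and Lemma 3.1(b) give

$$
\min\{r,r^q\}\le S_x(h)/\delta\le\max\{r,r^q\},\qquad r=\|h\|_{x,\delta}. \tag{3.1}
$$

In particular, $\|h\|_{x,\delta}\le\max\{1,S_x(h)/\delta\}$, and doubling $\delta$ changes the norm by a factor of at most $2$.

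**Lemma 3.2 (Change of Centre).** Let $r=\|y-x\|_{x,\delta}$.

(a) For all $h$, we have $h^T\nabla^2f(y)h\le2\Lambda(1+r)^q\,\delta\,\|h\|_{x,\delta}^2$.

(b) If $r\le R$, then $\|\cdot\|_{x,\delta}$ and $\|\cdot\|_{y,\delta}$ agree within a factor depending only on $R$ and $\Lambda$.

(c) The function $f$ has a minimizer. If $f(x),f(y)\le f_*+\delta$, then $r\le C$.

*Proof.* Let $\|h\|_{x,\delta}=1$ and $z=y-x$. Since $0\le D_x\le S_x$, inequality (3.1) gives

$$
S_y(h)=D_x(z+h)+D_x(z-h)-2D_x(z)\le2(1+r)^q\delta .
$$

Lemma 3.1(c) now yields (a). We also obtain $\|h\|_{y,\delta}\le2(1+r)^q$, which is half of (b). By Lemma 3.1(d), $S_y(z)\le CS_x(z)\le C(1+R)^q\delta$. So $\|z\|_{y,\delta}$ is bounded in terms of $R$ and $\Lambda$, and exchanging $x$ and $y$ gives the other half.

For (c), Lemma 3.1(b),(d) gives $D_x(h)\ge c\delta\|h\|_{x,\delta}^2$ whenever $\|h\|_{x,\delta}\ge1$. Thus $f$ is coercive. If $f(x)\le f_*+\delta$, then $S_{x_*}(x-x_*)\le CD_{x_*}(x-x_*)\le C\delta$, so $\|x-x_*\|_{x_*,\delta}\le C$. The same holds for $y$. The triangle inequality and (b) complete the proof. □

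We can therefore fix $C_0\ge2$, depending only on $\Lambda$, such that

$$
\|\cdot\|_{x,\delta}\text{ and }\|\cdot\|_{y,\delta/2}\text{ agree within a factor }C_0\quad\text{whenever }f(x),f(y)\le f_*+\delta. \tag{3.2}
$$

Set $\alpha=2C_0^2$.

### 3.3 The Covariance Update

Given a norm $\|\cdot\|$ and a covariance $\Sigma$, define

$$
\ell(\Sigma)=\big(\mathbb E\|\xi\|^2\big)^{1/2}\quad\text{for }\xi\sim\mathcal N(0,\Sigma),\qquad
\kappa(\Sigma)=\max_{h\ne0}\frac{h^T\Sigma^{-1}h}{n\|h\|^2}.
$$

The first definition also applies to singular $\Sigma$. A bound on $\ell$ says that a typical direction is not too long. A bound on $\kappa$ says that no direction is underrepresented.

We use three standard facts.

- The function $\ell$ is monotone in the positive semidefinite order, by Jensen's inequality.
- For each $s\ge1$ we have $\mathbb E\|\xi\|^s\le C_s\,\ell(\Sigma)^s$, with $C_s$ depending only on $s$ (Ledoux and Talagrand, 1991, Corollary 3.2).
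- A nonnegative random variable $X$ with $0<\mathbb EX^2<\infty$ satisfies the Paley–Zygmund inequality $\mathbb P(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\,\mathbb EX^2)$.

The last two, applied to $X=\|\xi\|^2$, give

$$
\mathbb P\big(\|\xi\|\ge\ell(\Sigma)/2\big)\ge c. \tag{3.3}
$$

**Lemma 3.3 (Covariance Update).** There are constants $a,J,C_1\ge1$, depending only on $\Lambda$, with the following property. Suppose that the input of Algorithm 2.1 satisfies $\ell\le1$ and $\kappa\le\kappa_0$ in some norm that agrees with $\|\cdot\|_{x,\delta}$ within a factor $C_0$. Then, in the norm $\|\cdot\|=\|\cdot\|_{x,\delta}$:

(a) the sum $M$ of the matrices added to $\Sigma^{-1}$ satisfies $h^TMh\le C_1n\|h\|^2$, and the output has $\kappa\le\kappa_0/2+C_1$;

(b) the output has $\ell\le1$ with probability at least $1-Ce^{-cN}$.

*Proof.* After the multiplication by $\alpha$, we have $\kappa(\Sigma)\le C_0^2\kappa_0/\alpha=\kappa_0/2$ and $\ell(\Sigma)\le\sqrt\alpha\,C_0\le\alpha$. Updates decrease $\Sigma$, so $\ell(\Sigma)\le\alpha$ throughout.

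*Step 1: while $\ell(\Sigma)>1$, an update is likely.* Let $X=\operatorname{trace}(\Sigma\nabla^2f(x+\xi))$. The Hessian grows at most polynomially by Lemma 3.2(a), so Gaussian integration by parts applies. Together with convexity, (3.1) and (3.3), it gives

$$
\mathbb EX=\mathbb E\,\xi^T\nabla f(x+\xi)\ge\mathbb Ef(x+\xi)-f(x)=\tfrac12\mathbb ES_x(\xi)\ge c\delta .
$$

Averaging Lemma 3.2(a) over $h\sim\mathcal N(0,\Sigma)$ gives $X\le2\Lambda\alpha^2(1+\|\xi\|)^q\delta$. Hence $\mathbb EX^2\le C\delta^2$. By the Paley–Zygmund inequality, $X\ge c\delta$ with probability at least $2\pi_0$, for a constant $\pi_0>0$.

We also have $\mathbb ES_x(\xi)\le C\delta$. Fix $a\ge1$ so large that $\mathbb P(X\ge\delta/a)\ge2\pi_0$ and, by Markov's inequality, $\mathbb P(S_x(\xi)>a\delta)\le\pi_0$. A trial then produces an update with conditional probability at least $\pi_0$.

*Step 2: each update removes a Gaussian component of substantial norm.* Suppose that an update changes $\Sigma$ to $\Sigma_+$. Since $S_x(\xi)\le a\delta$, we have $\|\xi\|\le a$. Lemma 3.2(a) gives

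$$
h^THh\le C_2\delta\|h\|^2\quad\text{for all }h,\qquad C_2=2\Lambda(1+a)^q. \tag{3.4}
$$

Since $(2an/\delta)H\preceq\Sigma_+^{-1}$, we have $\operatorname{trace}(H\Sigma_+)\le\delta/(2a)$. On the other hand, $\operatorname{trace}(H\Sigma)\ge\delta/a$. The matrix $R=\Sigma-\Sigma_+\succeq0$ therefore satisfies

$$
\frac{\delta}{2a}\le\operatorname{trace}(HR)\le C_2\delta\,\ell(R)^2.
$$

Thus $\ell(R)\ge c$.

*Step 3: only boundedly many such components can be removed.* This is a cotype argument. Fix any run with $j$ updates, and let $R_1,\dots,R_j$ be the matrices removed. Take new independent vectors $\zeta_i\sim\mathcal N(0,R_i)$, and put $Y_i=\zeta_1+\dots+\zeta_i$, with $Y_0=0$. The covariance of $Y_i$ is at most the covariance before the first update, so $\mathbb E\|Y_i\|^2\le\alpha^2$. By the symmetry of $\zeta_i$,

$$
\mathbb Ef(x+Y_i)-\mathbb Ef(x+Y_{i-1})=\tfrac12\,\mathbb ES_{x+Y_{i-1}}(\zeta_i).
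$$

We have $\|Y_{i-1}\|\le2\alpha$ with probability at least $3/4$. Independently, by Step 2 and (3.3), $\|\zeta_i\|\ge c$ with probability at least $c$. When both events occur, Lemma 3.2(b) and (3.1) give $S_{x+Y_{i-1}}(\zeta_i)\ge c\delta$. Summing over $i$, we obtain

$$
j\,c\,\delta\le\mathbb Ef(x+Y_j)-f(x)=\tfrac12\mathbb ES_x(Y_j)\le C\delta .
$$

These constants do not involve $J$. Fix an integer $J>C/c$. Every run then has fewer than $J$ updates, so all $N$ trials are performed.

*Step 4: conclusion.* Part (a) follows from (3.4), with $C_1=2aJC_2$. For (b), form $J$ disjoint blocks of $\lfloor N/J\rfloor$ consecutive trials. If the output has $\ell>1$, then $\ell>1$ throughout, and by Step 3 some block contains no update. By Step 1, this has probability at most $J(1-\pi_0)^{\lfloor N/J\rfloor}$. □

**Definition 3.1 (Adapted Covariance).** Put $\kappa_*=4C_1$. A covariance is *adapted to* $(x,\delta)$ if $\ell\le1$ and $\kappa\le\kappa_*$ in the norm $\|\cdot\|_{x,\delta}$. A call of Algorithm 2.1 *succeeds* if its output has $\ell\le1$.

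By Lemma 3.3, one successful call restores adaptedness after the norm has changed by a factor of at most $C_0$. Moreover, $O(\log(2+\kappa_0))$ successful calls at a fixed pair $(x,\delta)$ turn a covariance with $\ell\le1$ and $\kappa\le\kappa_0$ into an adapted one.

### 3.4 Global Complexity

The next lemma shows that the test (2.3) certifies a bound on the gap.

**Lemma 3.4.** There is a constant $\theta>0$ such that the following hold whenever $\Sigma$ is adapted to $(x,\delta)$.

(a) If $x$ passes the test, then $f(x)-f_*\le\delta$.

(b) If $f(y)\le f(x)\le f_*+\delta$ and $y$ passes the test, then $f(y)-f_*\le\delta/2$.

(c) If $\delta\ge Cn(f(x)-f_*)$, then $x$ passes the test.

*Proof.* Write $\|\cdot\|=\|\cdot\|_{x,\delta}$. If $y$ passes, the Cauchy–Schwarz inequality gives

$$
|\nabla f(y)^Th|\le\theta\sqrt{\kappa_*}\,\delta\,\|h\|\qquad\text{for all }h. \tag{3.5}
$$

(a) For $\|h\|=1$, Lemma 3.1(d) gives $D_x(h)\ge c\delta$. If $\theta$ is small, (3.5) then implies $f(x+h)>f(x)$ on the whole unit sphere. By convexity, $\|x_*-x\|\le1$. Hence $f(x)-f_*\le\nabla f(x)^T(x-x_*)\le\theta\sqrt{\kappa_*}\,\delta\le\delta$.

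(b) Lemma 3.2(c) gives $\|y-x_*\|\le C$. So $f(y)-f_*\le C\theta\sqrt{\kappa_*}\,\delta\le\delta/2$ for small $\theta$.

(c) Let $g=\nabla f(x)$ and $G=f(x)-f_*$. We may assume $0<G\le\delta$. For $\|h\|=1$ and $0<t\le1$, choose the sign of $h$ so that $g^Th\le0$. Lemma 3.1(b) gives

$$
-G\le f(x+th)-f(x)\le-t|g^Th|+\Lambda t^2\delta .
$$

Taking $t=\sqrt{G/\delta}$ yields $|g^Th|\le q\sqrt{G\delta}$. Therefore $g^T\Sigma g=\mathbb E(g^T\xi)^2\le q^2G\delta$, and (2.3) holds once $\delta\ge q^2nG/\theta^2$. □

**Lemma 3.5.** There is a constant integer $K_0$ with the following property. Let $\Sigma$ be adapted to $(x,\delta)$, and let $f(y_0)\le f(x)\le f_*+\delta$. Then a sweep from $y_0$ ends at a point that passes the test with probability at least $1/2$.

*Proof.* Let $y_0,y_1,\dots$ be generated by line steps along independent directions. By Lemma 2.1, $f(y_i)\le f_*+\delta$ for all $i$.

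Condition on $y_i$, and suppose that it fails the test. The slope $s$ in (2.2) is then a centred Gaussian variable with standard deviation $\sigma>\theta\delta/\sqrt n$. We have $\mathbb P(|s|\ge\sigma/2)>0.6$ and $\mathbb P(\|\xi\|_{x,\delta}\le2)\ge3/4$. Both events therefore occur with probability at least $1/3$.

On the second event, Lemma 3.1(d), Lemma 3.2 and (3.1) give $\beta\le CS_{y_i}(\xi)\le C\delta$. When both occur, Lemma 2.1 gives a decrease of at least

$$
\tfrac12\min\Big\{\frac\sigma2,\ \frac{(1-\rho')\sigma^2}{4C\delta}\Big\}\ge\frac{c\delta}n .
$$

The total decrease cannot exceed $\delta$. Taking expectations, we obtain

$$
\sum_{i<K_0n}\mathbb P(y_i\text{ fails the test})\le Cn .
$$

For $K_0\ge2C$, a uniformly chosen $y_j$ fails with probability at most $1/2$. □

**Theorem 3.2 (Global Complexity).** Let $f\in\mathcal C_\Lambda$ be strictly convex, let the initial covariance be adapted to $(x_0,\varepsilon)$, and define $L$ by (1.2). With probability at least $19/20$, Algorithm 2.2 returns a point with $f(x)-f_*\le\varepsilon$ after

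- $O(L)$ changes of the covariance, and hence $O(L)$ matrix factorizations;
- $O(L\log L)$ evaluations of $f$ and $\nabla^2f$;
- $O(L)$ gradient evaluations;
- $O(L)$ sweeps, which use $O(nL)$ directional derivatives in total.

The implied constants depend only on $\Lambda$ and $\rho'$.

*Proof.* Choose $N_0$ so that the failure bound of Lemma 3.3(b) for the $k$th call is at most $1/(100k^2)$. Consider the run up to the first unsuccessful call, if there is one.

In step 2, each doubling changes the norm by a factor of at most $2\le C_0$, so the covariance remains adapted. By Lemma 3.4(c), this step ends after at most $CL$ doublings. By Lemma 3.4(a), we then have $f(x)-f_*\le\delta$.

In step 3, Lemma 3.4(b) preserves the inequality $f(x)-f_*\le\delta$. Property (3.2) and Lemma 3.3 preserve adaptedness. The number of halvings equals the number of doublings, and the final value of $\delta$ is $\varepsilon$.

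By Lemma 3.5, each halving takes at most two sweeps in expectation. By Markov's inequality, the number of sweeps exceeds $100CL$ with probability at most $1/50$. The probability of an unsuccessful call is at most $\sum_k1/(100k^2)<1/50$. Outside these two events, the algorithm stops with the required accuracy. Its $O(L)$ calls of Algorithm 2.1 each make at most $J$ updates and $O(\log L)$ trials, which gives the stated counts. □

### 3.5 Start-up

An arbitrary initial covariance would introduce the logarithm of a condition number. We avoid this by recursion on the dimension. A *scale search* along a line through the origin is the task of finding a vector $u$ on that line with $\delta/2\le S_x(u)\le\delta$.

**Theorem 3.3 (Start-up).** Let $f\in\mathcal C_\Lambda$ be strictly convex, and fix $(x,\delta)$. With probability at least $19/20$, an adapted covariance is produced by a binary recursion with the following work.

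- A subspace of dimension $k\ge2$ is split into subspaces of dimensions $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$.
- A subspace $U$ of dimension $k$ requires $O(\log^2 2n)$ values and Hessians of the restriction of $f$ to $x+U$, and $O(\log^2 2n)$ products, inversions and factorizations of matrices of order at most $k$.
- Each of the $n$ one-dimensional subspaces also requires one scale search.

*Proof.* The restriction of $f$ to $x+U$ belongs to $\mathcal C_\Lambda$, and its local norm is the restriction of $\|\cdot\|=\|\cdot\|_{x,\delta}$. Algorithm 2.1 and Lemma 3.3 therefore apply on $U$, with $\dim U$ in place of $n$.

The construction below makes $O(n\log2n)$ calls. With $N=O(\log2n)$ trials per call, all of them succeed with probability at least $19/20$. We assume that they do.

If $k=1$, a scale search gives $u$ with $1/2\le\|u\|\le1$, by (3.1). The covariance $uu^T$ on $U$ has $\ell\le1$ and $\kappa\le4\le\kappa_*$, so it is adapted.

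Let $k\ge2$. Choose a coordinate subspace $V\subset U$ of dimension $\lceil k/2\rceil$, and recursively compute an adapted covariance $\Sigma_0$ on it. Apply Algorithm 2.1 on $V$ a further $r=\lceil\log_2(2\kappa_*k)\rceil$ times. The result $\Sigma_V$ is adapted, and as quadratic forms on $V$,

$$
\Sigma_V^{-1}=\alpha^{-r}\Sigma_0^{-1}+M .
$$

Here $M$ is a nonnegative combination of $O(r)$ Hessians of $f$. Evaluate these Hessians on all of $U$, which extends $M$ to a positive semidefinite form on $U$. Inequality (3.4) holds in every direction, and each call divides the earlier contributions by $\alpha\ge2$. Hence

$$
h^TMh\le2C_1k\|h\|^2\qquad(h\in U).
$$

For nonzero $v\in V$ we have $\Sigma_V\succeq vv^T/(v^T\Sigma_V^{-1}v)$. Since $\ell(\Sigma_V)\le1$, monotonicity of $\ell$ gives $v^T\Sigma_V^{-1}v\ge\|v\|^2$. By the choice of $r$, we also have $\alpha^{-r}v^T\Sigma_0^{-1}v\le\|v\|^2/2$. Therefore

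$$
v^TMv\ge\tfrac12\|v\|^2\qquad(v\in V).
$$

Let $W=\{h\in U:v^TMh=0\text{ for all }v\in V\}$. Then $U=V\oplus W$. If $h=v+z$ with $v\in V$ and $z\in W$, then $v^TMv\le h^TMh$. The last two displays give $\|v\|^2+\|z\|^2\le Ck\|h\|^2$.

Recursively compute an adapted covariance $\Sigma_W$ on $W$. Let $\Sigma$ be the covariance of $(\xi_V+\xi_W)/2$, where $\xi_V$ and $\xi_W$ are independent centred Gaussian vectors with covariances $\Sigma_V$ and $\Sigma_W$. Then $\ell(\Sigma)\le1$, and

$$
h^T\Sigma^{-1}h=4\big(v^T\Sigma_V^{-1}v+z^T\Sigma_W^{-1}z\big)\le Ck^2\|h\|^2 .
$$

Thus $\kappa(\Sigma)\le Ck$ on $U$. A further $O(\log2k)$ calls on $U$ make $\Sigma$ adapted. □

## 4. Applications

We count operations on real numbers. Arithmetic operations, comparisons, fixed real powers and standard Gaussian samples have unit cost. We fix $\rho'=1/2$.

Let $\omega\in(2,3]$ be any number such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. Inversion and Cholesky factorization of positive definite matrices then have the same cost, by block recursion (Bunch and Hopcroft, 1974).

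### 4.1 Checklist

Consider a family of functions in $\mathcal C_\Lambda$ that is closed under affine substitution. Suppose that, for a member with $k$ variables, each of the following costs $O(T(k))$:

1. forming $z\mapsto f(y+Zz)$, where $Z$ has at most $k$ columns;
2. evaluating the function, its gradient and its Hessian at a point;
3. taking the line steps (2.2) along $e_1,\dots,e_k$ in succession, starting from $0$;
4. performing a scale search, when $k=1$.

**Corollary 4.1.** Suppose that $T(k)\ge k^\omega$ and that $T(k)/k^{1+\nu}$ is nondecreasing for $1\le k\le n$, where $\nu>0$ is fixed. Let $f$ be a strictly convex member of the family with $n$ variables. With probability at least $9/10$, a point with $f(x)-f_*\le\varepsilon$ is found in

$$
O\big(T(n)(\log^22n+L\log L)\big)
$$

operations, including the start-up.

*Proof.* At depth $i$, the recursion of Theorem 3.3 has at most $2^i$ subspaces, each of dimension at most $\lceil n/2^i\rceil$. Their total cost is $O(2^{-\nu i}T(n)\log^22n)$, and these bounds sum to $O(T(n)\log^22n)$.

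Divide each sweep into at most $K_0$ batches of at most $n$ steps. The directions of a batch are the columns of a matrix $Z$, obtained by multiplying a Cholesky factor of $\Sigma$ by a standard Gaussian matrix. The line steps for $f$ from $y$ along these columns are exactly the coordinate steps for $z\mapsto f(y+Zz)$ from $0$. By items 1 and 3, a sweep costs $O(T(n))$. Theorems 3.2 and 3.3 now give the result. □

### 4.2 Application: Convex Polynomials

Fix an even integer $d\ge4$. Let $\omega_d$ be any number strictly greater than the exponent of multiplying an $n^{d-1}\times n$ matrix by an $n\times n$ matrix. This exponent is unchanged when the three dimensions are permuted.

For $d=4$ the exponent is less than $4.2$ (Le Gall and Urrutia, 2018). Splitting the tall matrix into blocks shows that $\omega_d=d+0.2$ is admissible for every $d\ge4$. One can also take $\omega_d-d\to0$ as $d\to\infty$ (Lotti and Romani, 1983).

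**Theorem 4.1.** Let $f$ be a convex polynomial of degree at most $d$ in $n$ variables, given by its coefficients. Whether $f$ is bounded below can be decided in $O(n^{\omega_d})$ operations. If it is, then for any $x_0$ and $\varepsilon>0$, with probability at least $9/10$, a point with $f(x)-f_*\le\varepsilon$ is found in

$$
O\big(n^{\omega_d}(\log^22n+L\log L)\big)
$$

operations, with $L$ as in (1.2). The constants depend only on $d$ and $\omega_d$.

*Proof.* *Relative convexity.* The curvature $w$ along a line is a nonnegative polynomial of degree at most $d-2$. The Gauss–Radau rule on $[0,1]$ with $d/2$ nodes, one of them at $0$, is exact for this degree. Its weights are positive, and the weight at $0$ is $4/d^2$. Hence $w(0)\le(d^2/4)\int_0^1w$, so $f\in\mathcal C_{d^2/4}$. This is the quadrature argument of Ahmadi et al. (2024), with a different rule.

*Reduction to strict convexity.* As in Slot et al. (2025), we remove the subspace $E$ of directions $u$ for which $\partial_uf$ is constant. It is the kernel of the $O(n^{d-1})\times n$ matrix that maps $u$ to the nonconstant coefficients of $\partial_uf$. It can be computed from the Gram matrix in $O(n^{\omega_d})$ operations.

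If $\partial_uf\ne0$ for some $u\in E$, then $f$ is unbounded below. Otherwise $f$ is constant along $E$, and we restrict it to $x_0+E^\perp$. If $E^\perp=\{0\}$, we return $x_0$.

The restriction is strictly convex. Indeed, suppose that $f$ is affine on a segment through $x$ with direction $u$. Being a polynomial, it is affine on the whole line. For any $y$,

$$
f(y+tu)\le\tfrac12f(2y-x)+\tfrac12f(x+2tu).
$$

A convex function on $\mathbb R$ that is bounded above by an affine function is itself affine, with the same slope. Hence $\partial_uf(y)=\partial_uf(x)$ for all $y$, so $u\in E$. By Lemma 3.2(c), the restriction has a minimizer.

*The checklist, with $T(k)=k^{\omega_d}$.* After homogenization, a polynomial in $k$ variables is a tensor of order $d$ and dimension $k+1$. An affine substitution consists of $d$ products of a matrix of size at most $(k+1)^{d-1}\times(k+1)$ with one of size at most $(k+1)\times(k+1)$. This proves item 1. Item 2 costs $O(k^d)$.

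For item 3, consider the $i$th coordinate step. The variables $z_1,\dots,z_{i-1}$ are fixed and $z_{i+1},\dots,z_k$ are zero. The derivative with respect to $z_i$ involves only the monomials whose variable of highest index is $z_i$. Each monomial is therefore used in at most one step, and the whole pass costs $O(k^d)$.

For item 4, write $S_x(t)=\sum_{j=2}^db_jt^j$. This function increases on $t\ge0$, so $S_x(t)$ is its maximum modulus on $[0,t]$. By equivalence of norms on polynomials of degree at most $d$, it agrees with $\sum_j|b_j|t^j$ within a constant factor. Thus

$$
t_0=\min_{b_j\ne0}(\delta/|b_j|)^{1/j}
$$

satisfies $c\delta\le S_x(t_0)\le C\delta$. By (3.1), a bounded number of bisection steps completes the scale search.

Corollary 4.1 now applies. □

Reading the coefficients already takes $\Theta(n^d)$ operations. If the exponent of square matrix multiplication is $2$, every $\omega_d>d$ is admissible, and the dependence on $n$ becomes almost linear in the size of the input.

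### 4.3 Application: $\ell_p$ Regression

**Theorem 4.2.** Fix a real $p\ge2$. Let $A\in\mathbb R^{m\times n}$ have full column rank, let $b\in\mathbb R^m$, and let $0<\varepsilon\le1/2$. With probability at least $9/10$, a point with

$$
\|Ax-b\|_p^p\le(1+\varepsilon)\min_z\|Az-b\|_p^p
$$

is found in $O(mn^{\omega-1}\log^2(m/\varepsilon))$ operations. The constant depends only on $p$ and $\omega$.

*Proof.* By scaling and reflection, it suffices to check (2.1) for $|t|^{p-2}$ on intervals $[s,1]$ with $-1\le s<1$. The maximum there is $1$ and the mean is at least $1/(2(p-1))$. Hence $f(x)=\|Ax-b\|_p^p$ belongs to $\mathcal C_{2(p-1)}$. It is strictly convex because $A$ has full column rank.

Take $T(k)=mk^{\omega-1}$. Items 1 and 2 of the checklist are matrix products of this cost. Item 3 costs $O(m)$ per step if the residual $r=Ax-b$ is maintained. For item 4, $A$ is a single column $(a_i)$. By homogeneity and compactness, $|r+s|^p+|r-s|^p-2|r|^p$ agrees with $|r|^{p-2}s^2+|s|^p$ within a factor depending only on $p$. So $S_x(t)$ agrees within a constant factor with

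$$
t^2\sum_i|r_i|^{p-2}a_i^2+|t|^p\sum_i|a_i|^p,
$$

and the scale search proceeds as in Theorem 4.1.

Start from the least-squares solution $x_0$, for which $f(x_0)\le m^{p/2}f_*$. If $f(x_0)=0$, return it. Otherwise use the absolute accuracy $\varepsilon m^{-p/2}f(x_0)\le\varepsilon f_*$. Then $L=O(\log(m/\varepsilon))$, and Corollary 4.1 applies. □

Up to logarithmic factors, the methods of Adil et al. (2024) and Jambulapati et al. (2022) solve $m^{(p-2)/(3p-2)}$ and $n^{(p-2)/(3p-2)}$ successive weighted linear systems, respectively. They can be preferable for sparse or very tall matrices. For dense problems with $m=O(n)$, inverse maintenance reaches the currently known matrix multiplication exponent, but its bounds contain further terms such as $n^{7/3}$ (Adil et al., 2019) or $n^{13/6}$ (Lee et al., 2019). Theorem 4.2 has no such term, whatever the value of $\omega$, and it uses no inverse maintenance.

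## 5. Concluding remarks

Among convex $C^2$ functions, relative convexity is exactly the condition under which the implicit trust region gives a uniform linear rate that is stable under adding quadratics. The same condition makes the rate attainable. It provides an explicit acceptable step on every line, and it limits the number of Hessian updates needed to follow the shape of the level sets.

The results are complexity bounds in exact real arithmetic. The constants from our proofs grow at least exponentially with $\Lambda$, and the exponent $d+0.2$ relies on fast matrix multiplication. We make no claim about bit complexity or practical running time.

The proof of Theorem 3.1(a) uses only one curve from $x$ to a minimizer. Its rate estimate therefore carries over to geodesically convex functions on a complete Riemannian manifold that satisfy (2.1) along geodesics, with the exponential retraction. Lemma 3.3 adds Gaussian vectors and so uses the linear structure of $\mathbb R^n$. We do not know whether it has a counterpart on curved spaces.
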